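\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,enumitem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prox}{\mathrm{prox}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The optimal trade-off between regularity and precision\\ for inexact proximal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proximal operator is the gradient of a convex potential $\psi$, and it is often learned by fitting $\psi$ with an $L$-smooth function on a set $K$. Lauga and Vaiter bounded $L$ from below in terms of the precision of the fit and of an unspecified length scale. We replace their bound by an explicit one, given by a convexity defect $\Delta$, and we prove sharp converses. On the whole space and on intervals, the best precision is exactly $\Delta/2$. On every convex body of dimension at least two, its worst-case order is $\Delta\log(1/\Delta)$. If the fitted potential must also be convex, so that its gradient is again a proximal operator, the precision is $O(\Delta^{1/3})$, and this exponent is optimal on every polytope of dimension at least two.
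\end{abstract}

\section{Introduction}
Convergence proofs for proximal algorithms with a learned operator usually require that operator to have a prescribed Lipschitz constant. When the true operator has a larger constant, this requirement forces an error. This paper determines the size of that error.

\paragraph{Context of the paper.}
Let $\phi$ be a proper, l.s.c., $\rho$-weakly convex penalty with $\rho<1$. Then $\prox_\phi=\nabla\psi$ for the convex potential $\psi=(\phi+\frac12\|\cdot\|^2)^*$. Conversely, gradients of convex potentials are proximal operators \cite{GN}. Plug-and-play methods exploit this by learning the potential \cite{HLP}. In the terminology of Lauga and Vaiter \cite{LV}, $\nabla\psi_\epsilon$ is an \emph{approximation of type (d)} of $\prox_\phi$ if it is Lipschitz continuous and $|\psi_\epsilon-\psi|\le\epsilon$ on a compact convex set $K$.

Let $L_\psi$ and $L_\epsilon$ be the Lipschitz constants of the two gradients on $K$. Theorem~7 of \cite{LV} states that for every $\eta>0$ there is $t_0>0$ with
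\begin{equation}\label{eq:LV}
L_\psi-\eta<L_\epsilon+\frac{4\epsilon}{t_0^2}.
\end{equation}
The scale $t_0$ is not explicit, and a control on it is stated only when the curvature of $\psi$ is maximal away from $\partial K$. There is also no converse, so \eqref{eq:LV} does not tell which pairs $(L_\epsilon,\epsilon)$ can be reached. The conclusion of \cite{LV} asks for the cost of the Lipschitz constraint to be quantified.

\paragraph{Related works.}
On the whole space, Samakhoana and Grimmer \cite{SG} found the optimal smoothings of sublinear functions. A general tool there is that the convex envelope preserves upper bounds on the curvature \cite{KK,ALM}. It is closely related to Ilmanen's insertion lemma \cite{Be,FZ} and to the duality theory of Bo{\l}botowski and Bouchitt\'e \cite{BB}, who leave the case of a bounded domain open.

These tools do not give sharp constants up to a boundary. Indeed, Drori \cite{Dr} showed that an $L$-smooth convex function on an open convex set may have no $L$-smooth convex extension. The classical comparison of $K$-functionals with moduli of smoothness \cite{JS} does hold on domains. However, it controls the smoothness of the approximant only up to a constant factor, which gives no information when $L_\epsilon$ is close to $L_\psi$. We know of no earlier sharp estimate on a convex body that keeps the prescribed Lipschitz constant.

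\paragraph{Contributions.}
We address the following question.
\begin{quote}\textit{Given a Lipschitz constant $L$, what is the best precision of an approximation of type (d)?}\end{quote}
Throughout, $K$ is $\RR^N$ or a convex body, $\psi:K\to\RR$ is convex and continuous, and $L>0$. We do not assume that $\psi$ is differentiable.

\begin{definition}
The \textbf{best precision} is
\[
E_K(\psi,L)=\inf\Big\{\sup_K|h-\psi| \;\Big|\; h \text{ is $L$-smooth on }K\Big\}.
\]
The same infimum restricted to convex $h$ is denoted $E^+_K(\psi,L)$.
\end{definition}

\begin{definition}
The \textbf{defect} of $\psi$ at level $L$ is
\[
\Delta_K(\psi,L)=\sup\Big\{\sum_i\lambda_i\psi(x_i)-\psi(\bar x)-\frac L2\sum_i\lambda_i\|x_i-\bar x\|^2\Big\}\in[0,+\infty],
\]
where the supremum runs over all finite convex combinations $\bar x=\sum_i\lambda_ix_i$ of points of $K$.
\end{definition}

Theorem~\ref{th:lower} shows that $E_K\ge\Delta_K/2$, with equality on $\RR^N$ and on intervals. This implies \eqref{eq:LV} and needs no assumption on where the curvature is maximal. The equality on $\RR^N$ is a short consequence of the envelope theorem of \cite{ALM}.

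Our main results concern convex bodies, which are the setting of \cite{LV}. Theorem~\ref{th:upper} constructs approximations with the prescribed constant $L$, and Theorem~\ref{th:sharp} gives matching examples. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
\textbf{Domain} & $E_K$ & $E_K^+$\\\hline
$K=\RR^N$, or $N=1$ & $\delta/2$ & $\delta/2$\\\hline
$N\ge2$, $\partial K$ contains a segment & $\Theta(\delta\log(1/\delta))$ & $\Theta(\delta^{1/3})$\\\hline
$N\ge2$, $K$ strictly convex & $\Theta(\delta\log(1/\delta))$ & $\Omega(\delta^{3/5})$ and $O(\delta^{1/3})$\\\hline
\end{tabular}
\caption{\label{tab}Worst case of the best precision over potentials with $\Delta_K(\psi,1)\le\delta$. In the last two rows, $K$ is a fixed convex body and $\delta\to0$.}
\end{table}

\paragraph{Notations.}
We write $q=\frac12\|\cdot\|^2$, $t_+=\max(t,0)$ and $\osc_Kf=\sup_Kf-\inf_Kf$. Closed balls are denoted $\BB(x,r)$, and $f^*$ is the Fenchel conjugate. A convex body is a compact convex set with nonempty interior. A function is $L$-smooth on $K$ if it is continuous on $K$ and has an $L$-Lipschitz gradient on $\inte K$. Since constants can be added to $h$, both $E_K$ and $E_K^+$ are infima of $\frac12\osc_K(h-\psi)$.

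\section{Optimization background}
We recall the facts used in the proofs.

\subsection{Smooth functions on a convex set}
A continuous function $h$ is $L$-smooth on $K$ if and only if $Lq+h$ and $Lq-h$ are convex. If $h$ is convex and $L$-smooth, the Baillon--Haddad inequality holds in the interior \cite{PV}:
\begin{equation}\label{eq:BH}
(\forall x,y\in\inte K),\quad\|\nabla h(x)-\nabla h(y)\|^2\le L\langle\nabla h(x)-\nabla h(y),x-y\rangle .
\end{equation}
Both facts follow for $C^2$ functions by integrating the Hessian along a segment, and in general by mollification. On $\RR^N$, a proper l.s.c.\ convex function $h$ is $L$-smooth if and only if $h^*-q/L$ is convex \cite[Theorem 18.15]{BC}.

\subsection{Convex envelopes}
The convex envelope of $g:K\to\RR$ is defined by $(\conv g)(x)=\inf\sum_i\lambda_ig(x_i)$, over the convex combinations $x=\sum_i\lambda_ix_i$ in $K$. It is the largest convex minorant of $g$.

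\begin{proposition}[{\cite[Theorem 2.3]{ALM}}]\label{prop:env}
If $g:\RR^N\to\RR$ has a finite convex minorant and $Lq-g$ is convex, then $\conv g$ is $L$-smooth.
\end{proposition}

If $g$ is continuous on a compact interval, then $\conv g$ is continuous, and it is affine near each interior point where it differs from $g$.

\subsection{Log-concave densities}
We use the following consequence of Borell's lemma.

\begin{proposition}[{\cite[Theorem 2.4.6]{BGVV}}]\label{prop:borell}
There is an absolute constant $b\ge1$ with the following property. If the random vector $p$ has a log-concave density, $u\in\RR^N$ and $X=\langle u,p-\EE p\rangle$, then $(\EE X^4)^{1/2}\le b\,\EE X^2$.
\end{proposition}

\section{Lipschitz continuity of approximations of type (d)}
In this section we prove the lower bound and compute it in examples. Since $\sum_i\lambda_iq(x_i)-q(\bar x)=\frac12\sum_i\lambda_i\|x_i-\bar x\|^2$, we have
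\[
\Delta_K(\psi,L)=\sup_K\big[(Lq-\psi)-\conv(Lq-\psi)\big].
\]
Hence $\Delta_K(\psi,L)\le\delta$ if and only if some convex function $w:K\to\RR$ satisfies
\begin{equation}\label{eq:w}
Lq-\delta\le\psi+w\le Lq,
\end{equation}
and one can then take $w=\conv(Lq-\psi)$.

We will also rescale. Replacing $(K,\psi,L)$ by $\big((K-x_0)/R,\ \psi(x_0+R\,\cdot)/(LR^2),\ 1\big)$ divides $\Delta_K$, $E_K$ and $E_K^+$ by $LR^2$.

\subsection{A lower bound and its equality cases}
\begin{theorem}\label{th:lower}
We have $E_K^+(\psi,L)\ge E_K(\psi,L)\ge\frac12\Delta_K(\psi,L)$. If $K=\RR^N$ or $N=1$, both inequalities are equalities, and the infima are attained when they are finite.
\end{theorem}
\begin{proof}
If $h$ is $L$-smooth and $|h-\psi|\le\epsilon$, then $w=Lq-h-\epsilon$ is convex and satisfies \eqref{eq:w} with $\delta=2\epsilon$. This proves the inequalities.

Suppose that $\delta=\Delta_K(\psi,L)$ is finite. Set $w=\conv(Lq-\psi)$, $g=Lq-w$ and $h=\conv g$. By \eqref{eq:w} and the convexity of $\psi$,
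\[
\psi\le h\le g\le\psi+\delta .
\]
It remains to show that $h$ is $L$-smooth, for then $h-\delta/2$ is optimal. On $\RR^N$ this is Proposition~\ref{prop:env}.

On a compact interval, consider the continuous function $v=Lq-h\ge w$ and an interior point $x$. If $h(x)=g(x)$, a supporting line of $w$ at $x$ also supports $v$. Otherwise $h$ is affine near $x$, so $v$ is convex near $x$. Thus $v$ has a local supporting line at every interior point. Consequently $v-\ell+tq$ has no interior local maximum, for any affine $\ell$ and $t>0$. Letting $t\to0$ shows that $v$ lies below its chords. So $v$ is convex and $h$ is $L$-smooth.
\end{proof}

In terms of the Lipschitz constant, the theorem says that every approximation of type (d) satisfies
\begin{equation}\label{eq:tests}
L_\epsilon\ge\frac{2\big(\sum_i\lambda_i\psi(x_i)-\psi(\bar x)\big)-4\epsilon}{\sum_i\lambda_i\|x_i-\bar x\|^2}
\end{equation}
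for all nontrivial convex combinations in $K$. For two points $x\pm tu$ with equal weights and $\|u\|=1$, this reads
\[
L_\epsilon+\frac{4\epsilon}{t^2}\ge\frac{\psi(x+tu)+\psi(x-tu)-2\psi(x)}{t^2}.
\]
The supremum of the right-hand side is $L_\psi$, which gives \eqref{eq:LV}. These two-point tests are the ones used in \cite{LV}.

Moreover, $\Delta_K(\psi,L)=0$ only if $Lq-\psi$ is convex. Therefore $E_K(\psi,L)>0$ for every $L<L_\psi$, wherever the curvature is maximal.

\paragraph{The example of a cubic potential.}
In \cite{LV}, the function $\psi(x)=x^2/2-x^3/12$ on $[0,1]$ illustrates the case where \eqref{eq:LV} degenerates. For $L=1-a$ with $0\le a\le1/3$,
\[
Lq(x)-\psi(x)+\tfrac34a^2x=\tfrac1{12}x(x-3a)^2 .
\]
The convex envelope of the right-hand side vanishes on $[0,3a]$ and coincides with it elsewhere. The largest gap is $a^3/3$, at $x=a$. Hence, for $\epsilon\le1/162$, the least possible Lipschitz constant is exactly $1-(6\epsilon)^{1/3}$.

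\subsection{Expression through the penalty and admissibility}
On the whole space, the optimal approximation is the proximal operator of a relaxation of $\phi$.

\begin{proposition}\label{prop:phi}
Let $\phi$ be proper, l.s.c.\ and $\rho$-weakly convex with $\rho<1$. Set $\psi=(\phi+q)^*$, $\nu=1-1/L$ and $\Phi=\phi+\nu q$. Then
\[
\Delta:=\Delta_{\RR^N}(\psi,L)=\inf\{\delta\ge0\mid\Phi\le\Phi^{**}+\delta\}.
\]
If $\Delta$ is finite and $h=(\Phi^{**}+q/L)^*$, then $h-\Delta/2$ is an optimal $L$-smooth approximation of $\psi$, and:
\begin{enumerate}[label=(\roman*)]
\item if $L\ge1$, every global minimizer of $\phi$ is a fixed point of $\nabla h$;
\item if $f$ is differentiable and $f-\nu q$ is convex, every fixed point $x$ of the forward-backward operator $\nabla h\circ(\Id-\nabla f)$ satisfies $(f+\phi)(x)\le\inf(f+\phi)+\Delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Note that $\psi^*=\Phi+q/L$. If $\Delta\le\delta$, Theorem~\ref{th:lower} gives a convex $L$-smooth $h_0$ with $\psi\le h_0\le\psi+\delta$. Then $h_0^*-q/L$ is convex and l.s.c., and lies between $\Phi-\delta$ and $\Phi$. Hence $\Phi\le\Phi^{**}+\delta$.

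Conversely, this inequality implies that $\Phi^{**}$ is proper, that $h$ is convex and $L$-smooth, and that $\psi\le h\le\psi+\delta$. Thus $\Delta\le\delta$, and taking $\delta=\Delta$ proves optimality.

Next, $x=\nabla h(y)$ if and only if $y-x/L\in\partial\Phi^{**}(x)$. In (i), $\min\phi+\nu q$ is a convex minorant of $\Phi$ that touches it at any minimizer $x$. So $\nu x\in\partial\Phi^{**}(x)$, which means $x=\nabla h(x)$. In (ii), the fixed point equation says that $x$ minimizes the convex function $(f-\nu q)+\Phi^{**}$, which lies between $f+\phi-\Delta$ and $f+\phi$.
\end{proof}

\paragraph{The example of the MCP.}
Let $\phi(x)=\sum_i\varphi(x_i)$, where $\varphi(t)=\gamma|t|-\rho t^2/2$ for $|t|\le\gamma/\rho$ and $\varphi(t)=\gamma^2/(2\rho)$ otherwise \cite{Zh}. Take $1\le L<1/(1-\rho)$. The convex envelope of $\varphi+\nu q$ equals $\gamma\sqrt{\nu/\rho}\,|t|$ when $\sqrt{\nu\rho}\,|t|\le\gamma$, and equals $\varphi+\nu q$ elsewhere. The gap is largest at $t=\gamma/(\rho+\sqrt{\nu\rho})$, which gives
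\[
E_{\RR^N}(\psi,L)=\frac{N\gamma^2}{4\rho}\,\frac{\sqrt\rho-\sqrt\nu}{\sqrt\rho+\sqrt\nu}.
\]
In particular, nonexpansiveness costs exactly $N\gamma^2/(4\rho)$.

\section{Construction of approximations on a convex body}
We now prove a converse to \eqref{eq:tests} that holds up to the boundary.

\begin{theorem}\label{th:upper}
Let $\BB(x_0,r)\subset K\subset\BB(x_0,R)$. There is a constant $C$, depending only on $N$ and $R/r$, such that whenever $\delta>0$ and $\Delta_K(\psi,L)\le\delta$,
\begin{align}
E_K(\psi,L)&\le C\delta\log\big(2+LR^2/\delta\big),\label{eq:log}\\
E_K^+(\psi,L)&\le C\big(\delta+\delta^{1/3}(LR^2)^{2/3}\big).\label{eq:third}
\end{align}
\end{theorem}

By rescaling, we assume in this section that $L=1$ and $\BB(0,r)\subset K\subset\BB(0,1)$. The constants $C,C_1,C_2\ge1$ depend only on $N$ and $r$. We fix $w$ as in \eqref{eq:w} and set $e=q-\psi-w$, so that $0\le e\le\delta$.

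To prove \eqref{eq:log}, it suffices to approximate $w$ by a convex $2$-smooth function. Mollifying $w$ requires an inward dilation of order $\sqrt\delta$, which creates an error of the same order. Extrapolation would cancel this error but may destroy convexity; see \cite{BPS} for a recent use of this classical device. We cancel it instead with a convex substitute for an outward dilation.

\subsection{The inward step}
\begin{lemma}\label{lm:in}
For $\sqrt\delta\le\alpha\le1/2$ there is a function $k$, of class $C^\infty$ near $K$, such that for all $x\in K$
\[
0\preceq\nabla^2k(x)\preceq\Big(1+\frac{C_1\delta}{\alpha^2}\Big)\Id,\qquad
\Big|w(x)-k(x)-\frac{\alpha}{1-\alpha}\langle x,\nabla k(x)\rangle\Big|\le C\alpha^2 .
\]
\end{lemma}
\begin{proof}
Let $s=\alpha r/2$. Let $\xi$ be a random vector such that $\xi/s$ has a fixed even $C^\infty$ density supported in the unit ball, and write $\bar f(y)=\EE f(y+\xi)$. For $x\in K$ put $y=(1-\alpha)x$, so that $\BB(y,2s)\subset K$. Define $k(x)=\bar w(y)$.

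Differentiating the density gives $\|\nabla\bar e(y)\|\le C\delta/\alpha$ and $\|\nabla^2\bar e(y)\|\le C_1\delta/\alpha^2$. The functions $\bar w$ and $\bar\psi$ are convex, and $\nabla^2\bar w=\Id-\nabla^2\bar\psi-\nabla^2\bar e$. The Hessian bound follows.

Set $\mathcal Rf=f(x)-\bar f(y)-\langle\nabla\bar f(y),x-y\rangle$. The second claim is that $|\mathcal Rw|\le C\alpha^2$. For $f\in\{\psi,w\}$, apply the subgradient inequality at $y+\xi$ twice, and then Jensen's inequality:
\[
\mathcal Rf\ge-\EE\langle\nabla f(y+\xi),\xi\rangle\ge-\EE\big[f(y+2\xi)-f(y+\xi)\big]\ge-\big[\EE f(y+2\xi)-f(y)\big].
\]
The last bracket is nonnegative for both functions. Since $\psi+w=q-e$, the two brackets sum to at most $2s^2+\delta\le2\alpha^2$. Hence $\mathcal R\psi$ and $\mathcal Rw$ are both at least $-2\alpha^2$. Finally, $\|x-y\|\le\alpha$ gives
\[
\mathcal R\psi+\mathcal Rw=\mathcal Rq-\mathcal Re\le\alpha^2/2+C\delta,
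\]
so $\mathcal Rw\le C\alpha^2$.
\end{proof}

\subsection{The outward step}
The function $k((1+\beta)x)$ is not defined on all of $K$. The next lemma replaces it. We use a log-Laplace transform and control its derivatives by moment inequalities, an idea borrowed from the universal and entropic barriers \cite{NN,BE}.

\begin{lemma}\label{lm:out}
Let $k$ be $C^2$ near $K$, with $0\preceq\nabla^2k\preceq2\,\Id$ on $K$. For $0<\beta\le1/2$ there is a function $G$, of class $C^\infty$ near $K$, such that
\[
0\preceq\nabla^2G\preceq C_2\,\Id\ \text{ on }K,\qquad
\osc_K\big(G-k-\beta\langle\cdot,\nabla k\rangle\big)\le C\beta^2\log(1/\beta).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: construction.} Let $k^*(p)=\max_{a\in K}\,(\langle p,a\rangle-k(a))$. This function is convex and Lipschitz. For almost every $p$ the maximizer is unique and equals $a(p)=\nabla k^*(p)$. Put $\Pi(p)=\nabla k(a(p))$. The optimality condition is
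\begin{equation}\label{eq:opt}
(\forall z\in K),\quad\langle p-\Pi(p),z-a(p)\rangle\le0 .
\end{equation}
Let $T=32Nb^2\beta^2$, with $b$ from Proposition~\ref{prop:borell}. For $y\in\inte K$ set
\[
V_y(p)=k(y)+k^*(p)-\langle p,y\rangle\ge0,\qquad Z(y)=\int_{\RR^N}\exp(-V_y(p)/T)\,dp .
\]
Let $\EE_y$ be the expectation under the log-concave density $\exp(-V_y/T)/Z(y)$, and define
\[
F(y)=k(y)+T\log Z(y)=T\log\int\exp\Big(\frac{\langle p,y\rangle-k^*(p)}{T}\Big)dp,\qquad m(y)=\EE_y\Pi .
\]
The integrands decay exponentially, locally uniformly in $y$, so $F$ and $m$ are $C^\infty$ on $\inte K$. From now on $x\in K$ and $y=(1-\beta)x$. We take
\[
G(x)=F(y)+2\beta\langle x,m(y)\rangle+8N\beta^2\|x\|^2 .
\]

\emph{Step 2: bounds on $F$.} Let $d=\beta r$ and $p_0=\nabla k(y)$. Then $\BB(y,d)\subset K$, and $0\le k(a)-k(y)-\langle p_0,a-y\rangle\le\|a-y\|^2$ for $a\in K$. Therefore
\begin{equation}\label{eq:V}
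d\|p-p_0\|-d^2\le V_y(p)\le2\|p-p_0\| .
\end{equation}
With $c_N=\int\exp(-\|p\|)dp$, this gives $c_N(T/2)^N\le Z(y)\le c_N(T/d)^N\exp(d^2/T)$. Hence
\begin{equation}\label{eq:oscF}
\osc_{(1-\beta)K}(F-k)\le NT\log(2/d)+d^2\le C\beta^2\log(1/\beta).
\end{equation}
Since $V_y$ is convex and vanishes at $p_0$, we have $V_y(\frac{p+p_0}2)\le\frac12V_y(p)$. A change of variables gives $\EE_y\exp(V_y/(2T))\le2^N$. Together with \eqref{eq:V}, this yields
\begin{equation}\label{eq:mom}
\EE_yV_y^2\le CT^2,\qquad\EE_y\|p-p_0\|^2\le\frac{2\,\EE_yV_y^2}{d^2}+2d^2\le CT .
\end{equation}
The matrix $T\nabla^2F(y)$ is the covariance of $p$. Thus $0\preceq\nabla^2F(y)\preceq C\,\Id$.

\emph{Step 3: variance of $\Pi$.} By \eqref{eq:BH}, which extends to $K$ by continuity, and then by \eqref{eq:opt},
\[
\|\Pi(p)-\Pi(p')\|^2\le2\langle\Pi(p)-\Pi(p'),a(p)-a(p')\rangle\le2\langle p-p',a(p)-a(p')\rangle .
\]
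Average over independent $p$ and $p'$. Since $\nabla V_y=a-y$, an integration by parts gives
\begin{equation}\label{eq:var}
\EE_y\|\Pi-m(y)\|^2\le2\,\EE_y\langle p-\EE_yp,\nabla V_y(p)\rangle=2NT .
\end{equation}

\emph{Step 4: Hessian of $G$.} Fix a unit vector $u$, and let primes denote derivatives at $t=0$ along $t\mapsto(1-\beta)(x+tu)$. Put $X=(1-\beta)\langle u,p-\EE_yp\rangle$. Differentiation under the integral gives
\[
Q:=F''=\frac{\EE_yX^2}{T},\qquad m'=\frac{\EE_y[(\Pi-m)X]}{T},\qquad m''=\frac{\EE_y[(\Pi-m)X^2]}{T^2}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:var} and Proposition~\ref{prop:borell},
\[
\|m'\|\le\sqrt{2NQ},\qquad\|m''\|\le b\sqrt{2N/T}\,Q=\frac{Q}{4\beta}.
\]
Now
\[
\langle\nabla^2G(x)u,u\rangle=Q+2\beta\langle x,m''\rangle+4\beta\langle u,m'\rangle+16N\beta^2 .
\]
In absolute value, the second term is at most $Q/2$, and the third is at most $4\beta\sqrt{2NQ}\le Q/2+16N\beta^2$. So the sum lies in $[0,\,2Q+32N\beta^2]$. Step 2 bounds $Q$, which proves the first claim.

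\emph{Step 5: precision.} Let $v=a(p)-y$ and $H_t=\nabla^2k(y+tv)$. Applying \eqref{eq:opt} with $z=y$, we get
\[
V_y(p)\ge\langle\Pi(p),v\rangle-k(y+v)+k(y)=\int_0^1t\langle H_tv,v\rangle dt\ge\frac12\int_0^1t\|H_tv\|^2dt .
\]
We have $\|H_tv\|\le4$. Splitting the integral at $t=\beta$ and using the Cauchy--Schwarz inequality,
\[
\|\Pi(p)-\nabla k(y)\|\le\int_0^1\|H_tv\|dt\le4\beta+\sqrt{2V_y(p)\log(1/\beta)} .
\]
By \eqref{eq:mom}, it follows that $\|m(y)-\nabla k(y)\|\le C\beta\sqrt{\log(1/\beta)}$. Since $x-y=\beta x$, Taylor's formula also gives
\[
\big|k(x)+\beta\langle x,\nabla k(x)\rangle-k(y)-2\beta\langle x,\nabla k(y)\rangle\big|\le3\beta^2 .
\]
These two estimates and \eqref{eq:oscF} prove the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}
Let $\delta_0>0$ be small enough in terms of $N$ and $r$.

\paragraph{Large defect.} Suppose $\delta\ge\delta_0$. By \eqref{eq:w}, $\psi-\frac12\le-w\le\psi+\delta$. Some affine function $\ell$ separates the concave function $-w$ from the convex function $\psi+\delta$ on $\inte K$. Then $\osc_K(\ell-\psi)\le\delta+\frac12\le C\delta$, which proves both bounds. We now assume $\delta<\delta_0$.

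\paragraph{Smooth approximations.} The constant $C_2$ may be large, so we give $G$ a small weight $\eta$ and compensate with a longer outward step. Set
\[
\alpha=\sqrt{2C_1\delta},\qquad\eta=\frac1{2C_2},\qquad\beta=\frac{\alpha}{(1-\alpha)\eta}.
\]
For $\delta_0$ small, $\alpha$ and $\beta$ are at most $1/2$. Lemma~\ref{lm:in} gives $k$ with $0\preceq\nabla^2k\preceq\frac32\Id$, and Lemma~\ref{lm:out} then gives $G$. The function $\tilde w=(1-\eta)k+\eta G$ satisfies $0\preceq\nabla^2\tilde w\preceq2\,\Id$, and
\[
\tilde w-w=\eta\big(G-k-\beta\langle\cdot,\nabla k\rangle\big)+\Big(k+\frac\alpha{1-\alpha}\langle\cdot,\nabla k\rangle-w\Big).
\]
Both $\alpha$ and $\beta$ are of order $\sqrt\delta$, so $\osc_K(\tilde w-w)\le C\delta\log(1/\delta)$. The function $h=q-\tilde w$ is $1$-smooth, and $h-\psi=e+w-\tilde w$. This proves \eqref{eq:log}.

\paragraph{Convex approximations.} Apply Lemma~\ref{lm:in} with $\alpha=\delta^{1/3}$, and put $\mu=C_1\delta^{1/3}\le1$. Write $k=\ell+k_0$, where $\ell$ is the affine function tangent to $k$ at $0$. Then $|k_0|\le1$ and $\|\nabla k_0\|\le2$ on $K$. The function
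\[
\tilde w=\ell+\frac{\alpha}{1-\alpha}\langle\cdot,\nabla k(0)\rangle+\frac{k_0}{1+\mu}
\]
satisfies $0\preceq\nabla^2\tilde w\preceq\Id$ and $|\tilde w-w|\le C\alpha^2+4\alpha+\mu$. Hence $h=q-\tilde w$ is convex, $1$-smooth and within $C\delta^{1/3}$ of $\psi$. This proves \eqref{eq:third}.\qed

\begin{remark}\label{rk:slack}
Fix $\kappa\in(0,1]$. Taking $\alpha=\sqrt{2C_1\delta/\kappa}$ and $\eta=\kappa/(2C_2)$ gives the precision \eqref{eq:log} with $-\kappa L\,\Id\preceq\nabla^2h\preceq L\,\Id$, where $C$ now also depends on $\kappa$. Any fixed amount of weak convexity in the approximant is therefore enough for the logarithmic bound.
\end{remark}

\section{Optimality of the bounds}
We show that the boundary does cause the losses in Theorem~\ref{th:upper}, even for smooth potentials.

\begin{theorem}\label{th:sharp}
Let $K$ be a convex body in $\RR^N$, with $N\ge2$. There is $c>0$ such that the following hold for all small enough $\delta>0$.
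\begin{enumerate}[label=(\roman*)]
\item Some convex $2$-smooth function $\psi$ on $\RR^N$ satisfies $\Delta_K(\psi,1)\le\delta$ and
\[E_K(\psi,1)\ge c\,\delta\log(1/\delta).\]
\item Some convex $2$-smooth function $\psi$ on $K$ satisfies $\Delta_K(\psi,1)\le2E_K(\psi,1)\le\delta$ and
\[
E_K^+(\psi,1)\ge\begin{cases}c\,\delta^{1/3}&\text{if $\partial K$ contains a nontrivial segment,}\\ c\,\delta^{3/5}&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{theorem}

In this section, points are written $\zeta=(x,y,z)\in\RR\times\RR\times\RR^{N-2}$, and $C$ and $O(1)$ are absolute. The largest ball in $K$ centered at a given interior point touches $\partial K$. After a rigid motion we may thus assume, for some $r>0$, that
\begin{equation}\label{eq:ball}
\BB((0,r,0),r)\subset K\subset\{y\ge0\}.
\end{equation}

\subsection{Smooth approximations}
\begin{proof}[Proof of Theorem~\ref{th:sharp}(i)]
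\emph{The potential.} Let $\varrho=\sqrt{1+\|\zeta\|^2}$, and define
\[
w=\varrho+y\log(y/\varrho)\quad\text{on }\{y\ge0\},\qquad f=\varrho-y\log\varrho+y\log\sqrt{1+y^2}\quad\text{on }\RR^N .
\]
The map $(t,y)\mapsto t+y\log(y/t)$ is convex, and it is nondecreasing in $t$ for $t\ge y$. Since $\varrho$ is convex and $\varrho\ge y$, the function $w$ is convex. Moreover,
\[
0\le f-w=\tfrac y2\log(1+y^{-2})\le\tfrac12 .
\]
We have $\|\nabla\log\varrho\|\le1$ and $\|\nabla^2\log\varrho\|\le\varrho^{-2}$, and likewise with $\sqrt{1+y^2}$ in place of $\varrho$. The three terms of $f$ therefore have Hessians bounded by $1$, $3$ and $3$. So $\psi=q-f/7$ is convex and $2$-smooth.

Let $n$ be a large real number and $K'=n^4K$. Applying \eqref{eq:w} with $w/7$ gives $\Delta_{K'}(\psi,1)\le1$.

\emph{The lower bound.} Let $h$ be $1$-smooth on $K'$ with $|h-\psi|\le\epsilon$. Then $k=7(q-h)$ is convex and $14$-smooth, and $|k-f|\le7\epsilon$. By \eqref{eq:ball}, the rectangle $[0,2n]\times[\frac1n,1+\frac1n]\times\{0\}$ lies in $\inte K'$ as soon as $4n^2+4<2rn^3$. Put
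\[
Q(x)=k(x,\tfrac1n,0),\qquad P(x)=\partial_yk(x,\tfrac1n,0).
\]
The functions $P$ and $Q'$ are Lipschitz, and \eqref{eq:BH} gives $P'^2\le14Q''$ almost everywhere. Since $f(x,\frac1n,0)=x+O(1)$ on $[0,2n]$,
\[
\frac1{14}\int_1^nxP'^2dx\le\int_0^{2n}\min(x,2n-x)\,Q''dx=Q(0)-2Q(n)+Q(2n)\le C(1+\epsilon).
\]
Next, $k-f$ is $21$-smooth. Taylor's formula on a vertical segment of length one gives $|P(x)-\partial_yf(x,\frac1n,0)|\le14\epsilon+11$. Also, $\partial_yf(x,\frac1n,0)=-\log x+O(1)$ on $[1,n]$. By the Cauchy--Schwarz inequality,
\[
\log n-C(1+\epsilon)\le P(1)-P(n)\le\Big(\log n\int_1^nxP'^2dx\Big)^{1/2}\le C\sqrt{(1+\epsilon)\log n}.
\]
Hence $\epsilon\ge c\log n$ for large $n$. Rescaling from $K'$ to $K$ divides the defect and the precision by $n^8$, and we take $n=\delta^{-1/8}$.
\end{proof}

\subsection{Convex approximations}
Let $\theta(1)=\theta'(1)=0$ and $\theta''(t)=1/(1+t^2)$. On $\{y>0\}$ define
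\[
\psi(x,y,z)=\begin{cases}\frac14(y-x)^2&\text{if }x\le y,\\ y\,\theta(x/y)&\text{if }x\ge y.\end{cases}
\]
This function is $C^1$. With $\tau=\max(1,x/y)$, its Hessian for $x\ne y$ is
\begin{equation}\label{eq:hess}
\nabla^2\psi=\lambda\,vv^\top,\qquad v=\frac{(1,-\tau,0)}{\sqrt{1+\tau^2}},\qquad\lambda=\begin{cases}1&\text{if }x<y,\\1/y&\text{if }x>y.\end{cases}
\end{equation}
So $\psi$ is convex, and its curvature exceeds $1$ only where $y<1$. We show that a thin layer of this excess forces a large error on every convex approximant. The proof combines inequalities along segments, in the spirit of the dual problem of \cite{BB}.

\begin{lemma}\label{lm:cvx}
Let $0<W\le1/6$ and $y_0=1-W/2$. Let $K'$ be a convex body with
\begin{equation}\label{eq:rect}
[-2,7]\times[y_0,y_0+1]\times\{0\}\subset\inte K',\qquad K'\subset\{y\ge1-W\}.
\end{equation}
Then $\psi$ is $2$-smooth on $K'$, $E_{K'}(\psi,1)\le W^3/2$, and $E^+_{K'}(\psi,1)\ge W/C$.
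\end{lemma}
\begin{proof}
The smoothness of $\psi$ follows from \eqref{eq:hess}.

\emph{Upper bound on $E_{K'}$.} The $C^1$ function $\psi-(1-y)_+^3$ has Hessian $\lambda vv^\top-\kappa\,\mathbf e_2\mathbf e_2^\top$ for $x\neq y$, where $\kappa=6(1-y)_+\le1$ and $\mathbf e_2=(0,1,0)$. This matrix is $\succeq-\Id$. It is $\preceq\Id$ if and only if
\[
\lambda\,v^\top(\Id+\kappa\,\mathbf e_2\mathbf e_2^\top)^{-1}v=\lambda\Big(1-\frac{\kappa v_2^2}{1+\kappa}\Big)\le1 .
\]
This is clear if $\lambda\le1$. Otherwise $\lambda=1/y$, and $v_2^2\ge\frac12$ gives $\kappa v_2^2/(1+\kappa)\ge\kappa/4\ge1-y$, as required. So the function is $1$-smooth on $K'$, and $E_{K'}(\psi,1)\le W^3/2$.

\emph{Lower bound on $E^+_{K'}$.} Let $h$ be convex and $1$-smooth on $K'$, and suppose that $u=h-\psi$ satisfies $|u|\le\epsilon$. We restrict all functions to the plane $z=0$, and write $U(x)=u(x,y_0)$ and $P(x)=\partial_yu(x,y_0)$. Below, $\tau$ and $\lambda$ are evaluated at $(x,y_0)$, and $\omega=(1-\tau^2)/(2\tau)$.

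By \eqref{eq:BH}, the vector $(A,B)=\frac{d}{dx}\nabla h(x,y_0)$ satisfies $A^2+B^2\le A$ almost everywhere. Maximizing a linear form over this disc gives
\[
\omega A-B\le\tfrac12\big(\omega+\sqrt{1+\omega^2}\big)=\frac1{2\tau}.
\]
By \eqref{eq:hess}, the same expression for $\psi$ equals $\lambda/(2\tau)$. Subtracting,
\[
\omega U''-P'\le-\frac{\lambda-1}{2\tau}\quad\text{almost everywhere on }[-2,7].
\]
The right-hand side is nonpositive, and it is at most $-\frac14(1/y_0-1)$ on $(y_0,2y_0)$.

Fix a $C^\infty$ cutoff $\chi$ supported in $[-1,3]$, nondecreasing on $[-1,0]$, equal to $1$ on $[0,2]$, and nonincreasing on $[2,3]$. Multiplying by $\chi$ and integrating, we obtain
\begin{equation}\label{eq:cert}
\int\chi\omega\,U''dx+\int\chi'P\,dx\le-\frac W8 .
\end{equation}
The function $\chi\omega$ vanishes for $x\le y_0$. On $[y_0,3]$ it is smooth, and its first two derivatives are bounded uniformly in $W$. Two integrations by parts show that the first integral is at least $-C\epsilon$.

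For the second integral we use two families of segments in the rectangle \eqref{eq:rect}, with $t\in[0,1]$.
\begin{itemize}
\item Let $x\in[-1,0]$. Along $t\mapsto(x-t,y_0+t)$, the second derivative of $\psi$ equals $2$ and that of $h$ is at most $2$. So $u$ is concave there, and $P(x)-U'(x)\ge-2\epsilon$.
\item Let $x\in[2,3]$. Along $t\mapsto(x+\tau t,y_0+t)$, the function $\psi$ is affine. So $u$ is convex there, and $P(x)+\tau U'(x)\le2\epsilon$.
\end{itemize}
Using the sign of $\chi'$ and integrating by parts once more,
\[
\int\chi'P\,dx\ge\int_{-1}^0\chi'\,(U'-2\epsilon)\,dx+\int_2^3\chi'\,(2\epsilon-\tau U')\,dx\ge-C\epsilon .
\]
With \eqref{eq:cert}, this gives $W\le C\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(ii)]
It remains to place a dilate of $K$ as in \eqref{eq:rect}.

Suppose that $\partial K$ contains a segment $S$ with midpoint $\zeta_0$. Let $\mathcal C$ be the open convex cone generated by $\inte K-\zeta_0$, and let $\mathcal C^*=\{p\mid\langle p,\cdot\rangle\ge0\text{ on }\mathcal C\}$. These cones intersect. Otherwise some $p\ne0$ would satisfy $\langle p,\cdot\rangle\ge0$ on $\mathcal C$ and $\langle p,\cdot\rangle\le0$ on $\mathcal C^*$, so that $p\in\mathcal C^*$ and $\|p\|^2\le0$.

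Take a unit vector $\mathbf e_2\in\mathcal C\cap\mathcal C^*$. It is an inner normal to $K$ at $\zeta_0$, hence orthogonal to $S$. Also $\zeta_0+t\mathbf e_2\in\inte K$ for some $t>0$. The triangle with this apex and base $S$ lies in $\inte K$, apart from its base. Choose the $x$-axis along $S$ and the $y$-axis along $\mathbf e_2$, and put $\zeta_0$ at $(0,1-W,0)$. A dilation about $\zeta_0$ by a factor $M$ depending only on $K$ then gives \eqref{eq:rect}. Lemma~\ref{lm:cvx} and rescaling provide a potential on $K$ with
\[
2E_K\le W^3/M^2,\qquad E_K^+\ge W/(CM^2).
\]
We choose $W$ so that $W^3/M^2=\delta$.

For a general $K$, dilate \eqref{eq:ball} by $M=60/(rW)$ and move the contact point to $(0,1-W,0)$. A point of the rectangle has height $t=y-1+W\in[W/2,2]$, so $x^2+t^2\le53<2tMr$. Thus \eqref{eq:rect} holds. The two bounds above are now of order $W^5$ and $W^3$, which gives the exponent $3/5$.

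In both cases $\Delta_K\le2E_K$ by Theorem~\ref{th:lower}.
\end{proof}

\section{Conclusion}
The defect $\Delta_K$ determines the best precision of an approximation of type (d) with a prescribed Lipschitz constant. It does so exactly on the whole space and on intervals, and up to an unavoidable logarithm on every other convex body. Requiring the learned potential to be convex costs nothing on the whole space. On a box of dimension at least two, it can raise the error from $\delta$ to order $\delta^{1/3}$, and by Remark~\ref{rk:slack} any fixed amount of weak convexity removes this power loss.

Two points are not settled here. For strictly convex bodies, we only place the exponent of $E_K^+$ between $1/3$ and $3/5$. We have also not determined how the best constant in Theorem~\ref{th:upper} depends on $N$ and $R/r$, which matters in imaging applications.

\end{document}
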